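# On boundary arcs and chattering in infinite dimensional optimal control with a state constraint of non-integer order

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the contact set and the measure multiplier of a scalar affine state constraint, for linear systems governed by a stable analytic semigroup and with a quadratic control cost. In infinite dimensions the order $\alpha$ of such a constraint need not be an integer.**

**For $1<\alpha<2$ and a smooth bound, we prove that the arcs of a normal extremal can accumulate at an interior time only if the multiplier vanishes there to infinite order. Suppose further that the bound is analytic and that the kernel of the system satisfies a sign condition, which we deduce from a Weyl law and verify for heat equations. Then the arcs are locally finite in the open time interval. The multiplier is there a locally integrable function plus atoms at touch points, it has no atoms if $\alpha\le3/2$, and it obeys an explicit power law at each junction. The threshold $2$ is sharp: every such system of non-integer order $\alpha>2$ chatters for a suitable analytic bound.**

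## I. INTRODUCTION

Let $X$ and $Z$ be real separable Hilbert spaces and let $I=[0,1]$. We study the mild solutions of the control system

$$\dot x(t)=\mathbb Ax(t)+Bu(t),\qquad x(0)=x_0, \tag{1}$$

subject to finitely many end point constraints

$$g_i(x(1))\le0, \tag{2}$$

and to the state constraint

$$\langle c,x(t)\rangle\le\theta(t),\qquad t\in I. \tag{3}$$

Here $\mathbb A$ generates an exponentially stable analytic semigroup $S(t)$, the operator $B:Z\to X$ is bounded, and $c\in X$. The functions $g_0,g_1,\dots$ are of class $C^1$. The problem is to

$$\text{minimize }\ g_0(x(1))+\frac12\int_0^1\|u(t)\|^2dt\quad\text{under (1)–(3)}. \tag{4}$$

Frankowska, Marchini and Mazzola [12] obtained first and second order necessary conditions for a much wider class of evolution systems. The state constraint enters their conditions through a positive measure $\psi$ carried by the contact set, and the structure of both objects is left open. Sharper theories need this structure. The no-gap conditions of [5] and the sufficient conditions for parabolic problems of [1] *assume* that there are finitely many arcs.

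In finite dimensions the structure is governed by the order of the constraint, which is an integer. Jacobson, Lele and Speyer [14] found the junction conditions for each order. Robbins [17] showed that at order three a boundary arc may be preceded by infinitely many touch points. The theory was extended to integral equations, again for integer orders, in [4]; see [19] for recent work on junction exponents.

For PDEs the integers do not suffice. We say that (3) has order $\alpha$ when $\|B^*(i\omega-\mathbb A^*)^{-1}c\|$ decays like $\omega^{-\alpha}$, see Section II. In finite dimensions this is the usual order. If one heats a region and bounds the mean temperature of a region sharing an interface with it, the examples of Section IV give $\alpha=3/2$.

Our main results give a junction theory for non-integer orders. They concern normal extremals and times in $(0,1)$.

- Let $1<\alpha<2$ and let $\theta$ be smooth. Components of the contact set can accumulate only where $\psi$ vanishes to infinite order (Proposition 3.1). If $\theta$ is analytic and the sign condition (U) below holds, they do not accumulate at all (Theorem 3.1). No strict complementarity is required.
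- Let $\alpha>1$. At a junction between a free arc and a boundary arc, $\psi$ either vanishes to infinite order or grows like $r^{m+1-\alpha}$, with $m$ odd and $m\ge\alpha-1$ (Theorem 3.2).
- Let $\alpha>2$ be non-integer. Then there is an analytic $\theta$ for which the contact set of the minimizer has infinitely many components in a compact subinterval of $(0,1)$ (Theorem 3.3).

We do not treat nonlinear dynamics, control constraints or several state constraints. We do not know whether (U) can be removed from Theorem 3.1.

The optimality system reduces to an obstacle problem in time, modelled on the one for $(-d^2/dt^2)^\alpha$. For this model with analytic data, finiteness of the number of contact intervals is classical when $\alpha=1/2$, see [16], [8], and the range $\alpha<1$ is studied in [10]. The case $\alpha=3/2$ is the plate over a thin obstacle, whose coincidence set was investigated by Schild [18]. For $1<\alpha<2$, regularity of the solution is proved in [7], and an explicit solution of a related problem appears in [11]. The kernels arising from (1) are not homogeneous, and these results do not apply to them.

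The main new step is a monotonicity property of the Taylor remainders of the kernel, valid at every even degree. It takes the place of a maximum principle. The other tools are adapted from known methods: Wiener–Hopf factorization [9], an energy argument for compact support in the spirit of [2], the zero count for monosplines [15], and the Fourier Tauberian argument of [13].

## II. PRELIMINARIES

### A. Notation

- $C$ is a positive constant that may change from line to line.
- $\hat f(s)=\int e^{-st}f(t)\,dt$, and similarly for measures.
- $W=\int_0^\infty S(\tau)BB^*S(\tau)^*d\tau$ and $\mathcal K(t)=\langle Wc,S(|t|)^*c\rangle$.
- $\Phi(\omega)=\|B^*(i\omega-\mathbb A^*)^{-1}c\|^2$ for real $\omega$.

Let $k(t)=B^*S(t)^*c$ for $t\ge0$ and $k(t)=0$ for $t<0$. Then $\mathcal K(t)=\int\langle k(\tau),k(\tau+t)\rangle d\tau$, so $\Phi$ is the Fourier transform of $\mathcal K$.

Since the semigroup is analytic and stable, $\mathcal K|_{(0,\infty)}$ extends holomorphically to a sector, where it decays exponentially. Likewise $\Phi$ extends holomorphically to a neighbourhood of $0$ and to a sector about the positive axis.

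### B. Assumptions

Throughout, we impose the following conditions (H).

(*i*) $\theta$ is continuous on $I$ and of class $C^\infty$ on $(0,1)$.

(*ii*) The constraint has *order* $\alpha>1$: for some $a>0$ and $\vartheta\in(0,\pi/4)$,

$$\omega^{2\alpha}\Phi(\omega)\to a\qquad\text{as }|\omega|\to\infty,\ |\arg\omega|\le\vartheta. \tag{5}$$

When $1<\alpha<2$, we sometimes add:

(U) There is $r_0>0$ such that $(-1)^{j+1}\mathcal K^{(j)}\ge0$ on $(0,r_0)$ for every $j\ge3$.

By Lemma 2.2, each of these inequalities holds on some interval depending on $j$. Thus (U) only asks for uniformity.

### C. Extremals and their contact sets

*Definition 2.1:* An admissible pair $(x,u)$ is a *normal extremal* if there are $p_1\in X$ and a finite positive measure $\psi$, carried by the times at which (3) is an equality, such that

$$u(t)=-B^*p(t),\qquad p(t)=S(1-t)^*p_1+\int_{[t,1]}S(s-t)^*c\,d\psi(s). \tag{6}$$

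Every local minimizer satisfying the linearized Slater condition is a normal extremal [6]. The value of $p_1$ plays no role below.

*Definition 2.2:* The *slack* is $z(t)=\theta(t)-\langle c,x(t)\rangle$ and the *contact set* is $\mathscr M=\{z=0\}$.

- A *boundary arc* is a component of $\mathscr M$ with nonempty interior. A *touch point* is an isolated point of $\mathscr M$.
- A *gap* is a component of $\{z>0\}$ whose closure lies in $(0,1)$.
- A time $t_0\in(0,1)$ is an *entry junction* if, for some $r>0$, we have $z>0$ on $(t_0-r,t_0)$ and $z=0$ on $[t_0,t_0+r)$. Exit junctions are defined symmetrically.
- $\psi$ is *flat* at $t_0$ if $\psi([t_0-r,t_0+r])=O(r^n)$ as $r\to0$, for every $n$.

*Lemma 2.1:* A normal extremal satisfies

$$z=h+\mathcal K*\psi\ge0\ \text{ on }I,\qquad z=0\ \text{ on }\operatorname{supp}\psi, \tag{7}$$

where $h-\theta$ is analytic on $(0,1)$.

Conversely, let (7) hold with a finite positive measure $\psi$ on $I$ and a continuous $h$ that is analytic on $(0,1)$. Take $x_0=0$, $g_0=0$ and no end point constraints. Then, for some continuous $\theta$ analytic on $(0,1)$, the unique minimizer of (4) is a normal extremal with slack $z$ and multiplier $\psi$.

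*Proof:* Use (6) to define $u(\tau)$ also for $\tau<0$, and put $x_1=\int_{-\infty}^0S(-\tau)Bu(\tau)d\tau$. Then

$$\begin{aligned}\langle c,x(t)\rangle&=\langle c,S(t)(x_0-x_1)\rangle+\int_{-\infty}^t\langle k(t-\tau),u(\tau)\rangle d\tau\\&=\langle c,S(t)(x_0-x_1)\rangle-\langle Wc,S(1-t)^*p_1\rangle-(\mathcal K*\psi)(t).\end{aligned}$$

The first two terms on the last line are analytic on $(0,1)$. This proves the first claim.

For the converse, define $u$ by (6) with $p_1=0$ and set $\theta=\langle c,x\rangle+z$. The same formula shows that $\theta-h$ is analytic on $(0,1)$. Any admissible pair $(x',u')$ satisfies

$$\int_I\langle u,u'-u\rangle dt=-\int_I\langle c,x'-x\rangle d\psi\ge0.$$

By strict convexity, $u$ is the unique minimizer. ■

*Lemma 2.2:* We have $\mathcal K\in C^j(\mathbb R)$ for $j<2\alpha-1$. For $j>2\alpha-1$,

$$\lim_{t\to0^+}(-1)^jt^{j+1-2\alpha}\mathcal K^{(j)}(t)=\frac a\pi\,\Gamma(j+1-2\alpha)\sin\pi\alpha. \tag{8}$$

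*Proof:* The first claim holds because $\omega^j\Phi\in L^1$. For $t>0$, rotating the path of integration gives

$$\mathcal K^{(j)}(t)=\frac1\pi\operatorname{Re}\int_{\arg\omega=\vartheta}(i\omega)^j\Phi(\omega)e^{i\omega t}d\omega.$$

Substitute $\omega/t$ for $\omega$. By (5) and dominated convergence, $\Phi$ may be replaced by $a\omega^{-2\alpha}$ in the limit. A further rotation to the imaginary axis gives (8). ■

To avoid the real zeros of $\Phi$, we set $\Phi_1=\Phi+e^{-\omega^2}$ and denote its inverse Fourier transform by $\mathcal K_1$. The difference $\mathcal K_1-\mathcal K$ is a Gaussian, so Lemma 2.2 also holds for $\mathcal K_1$.

Let $L$ be the Fourier multiplier with symbol $1/\Phi_1$. By (5) and Cauchy's estimates, $L$ is an elliptic pseudodifferential operator of order $2\alpha$. It is therefore pseudolocal, and away from the origin its kernel is bounded by $C|t|^{-1-2\alpha}$.

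Since $\psi=L(\mathcal K_1*\psi)$, it follows from (7) that $\psi$ has a smooth density in the interior of every boundary arc. Also, $z$ is smooth on $(0,1)\setminus\operatorname{supp}\psi$.

## III. THE MAIN RESULTS

We fix a normal extremal and work with (7). The form of (7) is preserved by translations and reflections of time.

When $1<\alpha<2$, we write

$$\beta=2\alpha-1\in(1,3),\qquad N_j(t)=(-1)^j\mathcal K^{(j+3)}(t),\quad t>0.$$

By (8), for each $j\ge0$ the function $N_j$ is asymptotic to a positive multiple of $t^{\beta-3-j}$ as $t\to0^+$. Moreover $z$ is of class $C^1$ on $(0,1)$.

*Proposition 3.1:* Assume (H) and $1<\alpha<2$. If every neighbourhood of $t_0\in(0,1)$ meets infinitely many components of $\mathscr M$, then $\psi$ is flat at $t_0$.

*Proof:* After a translation and possibly a reflection, $t_0=0$ and there is a sequence of gaps in $(0,\infty)$ shrinking to $0$. We prove by induction on the even integer $n\ge0$ that

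$$\int|s|^{\beta-n-4}d\psi(s)<\infty. \tag{9}$$

This implies flatness.

*Step 1: removing the Taylor polynomial.* For $t>0$ and $s\ne t$, with $s\neq 0$ if $n>0$, define

$$w_n(t,s)=t^{-n}\Big(\mathcal K'''(t-s)-\sum_{j<n}\mathcal K^{(j+3)}(-s)\frac{t^j}{j!}\Big).$$

Let $h_n$ be the smooth function obtained from $h'''$ by subtracting its Taylor polynomial of degree $n-1$ and dividing by $t^n$. We claim that, in each of the chosen gaps,

$$Y(t):=t^{-n}z'''(t)=h_n(t)+\int w_n(t,s)\,d\psi(s). \tag{10}$$

For $n=0$ this follows from (7). For $n\ge2$, the induction hypothesis allows us to apply Proposition 5.1 with $\ell=n+2$. It gives

$$h^{(j)}(0)+\int\mathcal K^{(j)}(-s)\,d\psi(s)=0\qquad\text{for }j\le n+2.$$

Hence the subtracted polynomials cancel, and (10) holds.

*Step 2: monotonicity.* Choose $\rho>0$ such that $N_0,\dots,N_{n+1}$ are positive on $(0,2\rho)$. We claim that

$$\partial_tw_n(t,s)<0\qquad\text{for }0<t<\rho,\ |s|<\rho,\ s\ne t. \tag{11}$$

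For $n=0$ the left side equals $-N_1(|t-s|)$. Let $n\ge2$. If $s<0$ or $s>t$, Taylor's formula and the fact that $n$ is even give

$$\partial_tw_n(t,s)=-\int_0^1\frac{(1-v)^{n-1}v}{(n-1)!}\,N_{n+1}(|vt-s|)\,dv<0.$$

If $0<s<t$, then

$$w_n(t,s)=t^{-n}N_0(t-s)+\sum_{j<n}\frac{N_j(s)}{j!}\,t^{j-n},$$

and every term has a negative derivative in $t$. This proves (11). The same formulas show that, for fixed $s\ne0$,

$$-\partial_tw_n(t,s)\to\frac{N_{n+1}(|s|)}{(n+1)!}\qquad\text{as }t\to0^+. \tag{12}$$

*Step 3: one point in each gap.* At both ends of a gap we have $z=z'=0$, and inside it $z>0$. So $z'$ takes a positive value and later a negative one, and $z''$ takes in succession a positive, a negative and a positive value. Hence $z'''$ takes a negative value and later a positive one, and so does $Y$.

Thus the $i$-th gap contains a point $t_i$ with $Y'(t_i)>0$. Differentiating (10), we get for large $i$

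$$\int_{|s|<\rho}-\partial_tw_n(t_i,s)\,d\psi(s)\le h_n'(t_i)+\int_{|s|\ge\rho}\partial_tw_n(t_i,s)\,d\psi(s)\le C.$$

For $n=0$ this excludes an atom at $0$, because $N_1(t_i)\to\infty$. By (11), (12) and Fatou's lemma, $N_{n+1}(|s|)$ is $\psi$-integrable near $0$. This is (9). ■

*Theorem 3.1:* Assume (H), (U) and $1<\alpha<2$, and let $\theta$ be analytic on $(0,1)$. Then each compact subinterval of $(0,1)$ meets finitely many components of $\mathscr M$. Moreover, $\psi$ is not flat at any junction.

*Proof:* We show that a non-isolated point $t_0\in\mathscr M\cap(0,1)$ at which $\psi$ is flat is an interior point of $\mathscr M$. Together with Proposition 3.1, this gives both assertions.

Let $t_0=0$ and $r=r_0/2$. Proposition 5.1 applies for every $\ell\ge3$. For odd $n$ we have $\mathcal K^{(n+3)}(-s)=-N_n(|s|)$, and therefore

$$\int_{|s|<r}N_n(|s|)\,d\psi(s)=h^{(n+3)}(0)+\int_{|s|\ge r}\mathcal K^{(n+3)}(s)\,d\psi(s)\le C^{n+1}n!.$$

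The last bound uses the analyticity of $h$, and that of $\mathcal K$ away from $0$. The integrands on the left are nonnegative by (U). Hence, for some $\delta\in(0,r)$,

$$\sum_{n\text{ odd}}N_n(|s|)\frac{\delta^n}{n!}<\infty\qquad\text{for $\psi$-almost every }s\in(-r,r). \tag{13}$$

Fix $s\in(0,\delta]$. By (U), all derivatives of $t\mapsto N_0(s-t)$ are nonnegative on $[0,s)$. Bernstein's theorem states that such a function is the sum of its Taylor series at $0$ on the whole interval [20, Ch. IV]. Consequently

$$\sum_{n\text{ odd}}N_n(s)\frac{t^n}{n!}=\frac{N_0(s-t)-N_0(s+t)}2\to\infty\qquad\text{as }t\to s^-.$$

So the series in (13) diverges whenever $0<|s|\le\delta$. Since flatness excludes an atom at $0$, we obtain $\psi([-\delta,\delta])=0$.

By (7), $z$ is then analytic near $0$. Its zeros accumulate at $0$, so it vanishes in a neighbourhood of $0$. ■

The next result holds for every order $\alpha>1$. Exit junctions are covered by reflection.

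*Theorem 3.2:* Assume (H), and let $t_0$ be an entry junction at which $\psi$ is not flat. Then there are $\gamma>0$ and an odd integer $m\ge\alpha-1$ such that, as $r\to0^+$,

$$\psi([t_0,t_0+r])\sim\frac{\gamma\,r^{m+1-\alpha}}{\sqrt a\ \Gamma(m+2-\alpha)},\qquad \int_{t_0-r}^{t_0}z\,dt\sim\frac{\gamma\sqrt a\ r^{m+1+\alpha}}{\Gamma(m+2+\alpha)}. \tag{14}$$

*Proof:* Let $t_0=0$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and with small support. Then $\psi_+=\chi\psi$ is supported in $[0,\infty)$, and $z_-=\chi z$ is supported in $(-\infty,0]$. Both are smooth away from $0$.

The function $\phi=\mathcal K_1*\psi_+-z_-$ is smooth near $0$, by (7). It is smooth elsewhere too, and all its derivatives belong to $L^2(\mathbb R)$.

The function $(1+\omega^2)^\alpha\Phi_1(\omega)$ is even, bounded above and below by positive constants, and tends to $a$. Let $\Theta$ be the outer function on $\operatorname{Re}s>0$ that is positive on the real axis and has this function as squared boundary modulus. Then $\Theta$ and $1/\Theta$ are bounded. By Poisson's formula, $\Theta(\kappa)\to\sqrt a$ as $\kappa\to+\infty$.

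With $P(s)=(1+s)^{-\alpha}\Theta(s)$ we have $\Phi_1(\omega)=P(i\omega)P(-i\omega)$. On the imaginary axis it follows that

$$P(s)\hat\psi_+(s)-\frac{\hat z_-(s)}{P(-s)}=\frac{\hat\phi(s)}{P(-s)}=:\hat\phi_1(s),$$

where $\phi_1$ is real and has all its derivatives in $L^2$.

The first term on the left is the transform of an $L^2$ function supported in $[0,\infty)$. The second is holomorphic with polynomial growth in the left half-plane, and it is square integrable on the axis by the identity. So it is the transform of an $L^2$ function supported in $(-\infty,0]$. For $\kappa>0$ we conclude that

$$P(\kappa)\hat\psi_+(\kappa)=\int_0^\infty e^{-\kappa t}\phi_1\,dt,\qquad \frac{\hat z_-(-\kappa)}{P(\kappa)}=-\int_{-\infty}^0e^{\kappa t}\phi_1\,dt.$$

If $\phi_1$ vanished to infinite order at $0$, then $\hat\psi_+(\kappa)$ would decay faster than every power and $\psi$ would be flat. Hence $\phi_1(t)\sim\gamma t^m/m!$ for some $m\ge0$ and $\gamma\ne0$. As $\kappa\to\infty$,

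$$\hat\psi_+(\kappa)\sim\gamma a^{-1/2}\kappa^{\alpha-m-1},\qquad \hat z_-(-\kappa)\sim(-1)^{m+1}\gamma a^{1/2}\kappa^{-\alpha-m-1}.$$

Since $\psi_+$ is finite and positive, $\gamma>0$ and $m\ge\alpha-1$. Since $z_-\ge0$, the integer $m$ is odd.

Finally we use Karamata's theorem [3, §1.7]: if a positive measure on $[0,\infty)$ has Laplace transform asymptotic to $C\kappa^{-\varrho}$, with $\varrho\ge0$, then its mass on $[0,r]$ is asymptotic to $Cr^\varrho/\Gamma(1+\varrho)$. This gives (14). ■

For $m=1$, the mass $r^{2-\alpha}$ interpolates between the bounded density known at order one and the junction atom known at order two. For $\alpha>2$ the value $m=1$ is excluded.

*Corollary 3.1:* Under the assumptions of Theorem 3.1, the following hold.

(*i*) Every end point of a boundary arc lying in $(0,1)$ is a junction, and (14) or its reflection holds there.

(*ii*) On each compact subinterval of $(0,1)$, the measure $\psi$ is the sum of an integrable density and finitely many atoms located at touch points.

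(*iii*) If $\alpha\le3/2$, then $\psi$ has no atoms in $(0,1)$. If $\alpha>3/2$, such atoms occur for suitable data with $\theta$ analytic.

*Proof:* Item (*i*) follows from Theorems 3.1 and 3.2. As $m+1-\alpha>0$, junctions carry no mass. Since $\psi$ has a smooth density inside the arcs, (*ii*) follows.

Near a touch point $t_0$, the function $z(t)-\psi(\{t_0\})\mathcal K(t-t_0)$ is smooth. The second differences of $z$ at $t_0$ are nonnegative, so

$$\psi(\{t_0\})\,\frac{\mathcal K(0)-\mathcal K(r)}{r^2}\le C.$$

The quotient equals $\frac1{2\pi}\int r^{-2}(1-\cos\omega r)\Phi(\omega)\,d\omega$. If $\alpha\le3/2$, it tends to infinity by Fatou's lemma, so there is no atom.

If $\alpha>3/2$, then $\mathcal K''$ is bounded. In this case apply Lemma 2.1 with $\psi=\delta_{1/2}$ and $h(t)=M(t-\frac12)^2-\mathcal K(0)$, for $M$ large. ■

We now show that the restriction $\alpha<2$ is essential.

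*Theorem 3.3:* Let $\mathbb A,B,c$ satisfy (5) with a non-integer $\alpha>2$. Take $x_0=0$, $g_0=0$ and no end point constraints. There is a bound $\theta$, continuous on $I$ and analytic on $(0,1)$, for which the contact set of the unique minimizer contains a boundary arc and has infinitely many components in a compact subinterval of $(0,1)$.

*Proof:* Let $q\ge2$ be the integer part of $\alpha$, and let $\sigma=(-1)^q$, the sign of $\sin\pi\alpha$. By Lemma 2.2, $\mathcal K_1\in C^{2q-1}(\mathbb R)$, and there are $r\in(0,1)$ and $c_0>0$ such that

$$\sigma\mathcal K_1^{(2q+1)}(t)<0,\qquad \sigma\mathcal K_1^{(2q+2)}(t)\ge c_0t^{2\alpha-2q-3}\qquad\text{for }0<t<2r. \tag{15}$$

By (8), $\mathcal K_1^{(2q)}$ is locally integrable.

For $\rho<r/4$, take $z$, $\psi$ and $\tilde\psi=\psi+\varepsilon\delta_0$ from Proposition 5.2. If $|t|<\rho$ and $t\notin\operatorname{supp}\tilde\psi$, then (15) and the bounds on the density of $\psi$ give

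$$\sigma z^{(2q+2)}(t)\ge\frac{c_0}2\int_{2\rho}^r(2s)^{2\alpha-2q-3}ds-C.$$

Here $C$ bounds the contribution of $|s|>r$ and does not depend on $\rho$. The exponent is less than $-1$, so we can fix $\rho$ for which the right side is positive.

Set $V=\sigma\mathcal K_1^{(2q)}*\tilde\psi$, where $\sigma\mathcal K_1^{(2q)}$ is given at the origin its limit in $(-\infty,+\infty]$. Then:

- $V$ is lower semicontinuous;
- $V=\sigma z^{(2q)}$ almost everywhere;
- $V$ is convex on each component of $(-\rho,\rho)\setminus\operatorname{supp}\tilde\psi$.

Suppose, for a contradiction, that $\{z=0\}$ has finitely many components. Let $t_1\in(0,\rho]$ be the left end of the first component in $(0,\infty)$ with nonempty interior. Let $n$ be the number of zeros of $z$ in $(-t_1,t_1)$. We count the sign changes of $V$ on this interval in two ways.

*Lower bound.* Each of the $n+1$ intervals on which $z>0$ contains a positive and then a negative value of $z'$. So $z'$ changes sign at least $2n+1$ times.

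The functions $z',\dots,z^{(2q-1)}$ are absolutely continuous and vanish at $\pm t_1$. Each differentiation therefore adds at least one sign change. Hence $V$ changes sign at least $2n+2q$ times.

*Upper bound.* The $n$ zeros and the origin divide $(-t_1,t_1)$ into $n+2$ open intervals. On each of them $V$ is convex, so the set where $V<0$ is an interval, possibly empty.

To the right of $t_1$ we have $V=0$ almost everywhere, and so $V(t_1)\le0$. By the first inequality in (15) and monotone convergence, $V(t)\to V(t_1)$ as $t\to t_1^-$. By convexity, the negative set in the last interval is either empty or extends to $t_1$. By symmetry, the same holds at $-t_1$.

The two outer negative sets thus account for at most one sign change each, and the other $n$ for at most two each. Hence $V$ changes sign at most $2n+2$ times.

Since $q\ge2$, the two bounds are incompatible. So $\{z=0\}$ has infinitely many components. As $z$ is even, $z(0)>0$, and $z=0$ on $[\rho,\infty)$, infinitely many of them lie in a compact subinterval of $(0,1)$.

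Finally, on $I$ we have $z=h+\mathcal K*(\psi|_I)$ with

$$h=(\mathcal K_1-\mathcal K)*(\psi|_I)+\mathcal K_1*(\tilde\psi-\psi|_I)-\Phi_1(0).$$

This function is continuous on $I$ and analytic on $(0,1)$. The second part of Lemma 2.1 completes the proof. ■

Proposition 5.2 and the last paragraph of this proof also apply when $1<\alpha<2$. So boundary arcs with an end point in $(0,1)$ do occur in the range of Theorem 3.1.

## IV. APPLICATIONS: CONTROL PROBLEMS INVOLVING PDEs

We first deduce (5) and (U) from a Weyl law with the customary remainder. No sign is imposed on the individual spectral coefficients.

*Proposition 4.1:* Let $\mathbb A$ be self-adjoint, let $E$ be the spectral resolution of $-\mathbb A$, and let $Z=\mathbb R$ and $Bu=ub$. Assume $\langle c,b\rangle=0$ and, for some $a_1\ne0$ and $\alpha\in(1,2)$,

$$\mu(\lambda):=\langle c,E((\lambda,\infty))b\rangle=-a_1\lambda^{1-\alpha}+O(\lambda^{1/2-\alpha})\qquad\text{as }\lambda\to\infty. \tag{16}$$

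Then (5) and (U) hold.

*Proof:* Replacing $b$ by $-b$ if necessary, assume $a_1>0$. The function $\mu$ vanishes near $0$. Integration by parts and dominated convergence give

$$G(s):=\langle c,(s-\mathbb A)^{-1}b\rangle=-\int_0^\infty\frac{\mu(\lambda)\,d\lambda}{(s+\lambda)^2}\sim a_1\Gamma(\alpha)\Gamma(2-\alpha)\,s^{-\alpha},$$

uniformly for $|\arg s|\le3\pi/4$. Since $\Phi(\omega)=G(i\omega)G(-i\omega)$, condition (5) follows.

By Lemma 2.2, it suffices to prove (U) for $j\ge6$. For $t>0$ we have

$$(-1)^{j+1}\mathcal K^{(j)}(t)=\int f\,d\mu,\qquad f(\lambda)=\lambda^je^{-\lambda t}G(\lambda).$$

Fix $\Lambda>1$ such that, for $\lambda\ge\Lambda$, the function $G$ is comparable to $\lambda^{-\alpha}$ and $|G'|\le C\lambda^{-\alpha-1}$. Put $m=j+1-2\alpha>3$. The constants below do not depend on $j$ or $t$.

The interval $(0,\Lambda]$, and the boundary terms at $\Lambda$, contribute $O(\Lambda^j)$. The leading term of (16) contributes at least $c_1\Gamma(m)t^{-m}-C\Lambda^j$, with $c_1>0$.

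After integration by parts, the remainder in (16) contributes at most

$$C\int_0^\infty\lambda^{m-3/2}e^{-\lambda t}\big(|j-\lambda t|+1\big)\,d\lambda\le C\sqrt t\ \Gamma(m)t^{-m}.$$

The last step is the Cauchy–Schwarz inequality for the Gamma distribution with parameter $m$. Indeed, under this distribution $1/y$ has mean $1/(m-1)$, and $(|j-y|+1)^2$ has mean at most $Cm$.

Finally, $\Lambda^jt^m/\Gamma(m)\to0$ as $t\to0$, uniformly in $j$. Hence $\int f\,d\mu>0$ on an interval independent of $j$. ■

*Example 4.1 (A rod, across the threshold):* Let $X=L^2(0,\pi)$ and consider

$$\partial_tx=\partial_\xi^2x+u(t)b(\xi),\qquad x(t,0)=x(t,\pi)=0.$$

Fix $0<\xi_1<\xi_0<\pi$ and $\nu>-1/2$. Take

$$b=\mathbf 1_{(\xi_1,\xi_0)},\qquad c(\xi)=(\xi-\xi_0)^\nu\chi(\xi)\,\mathbf 1_{(\xi_0,\pi)}(\xi),$$

where $\chi$ is smooth, equals $1$ near $\xi_0$ and vanishes near $\pi$.

The explicit Green function gives $G(s)=\frac12\Gamma(\nu+1)s^{-(\nu+3)/2}$, up to exponentially small terms in $|\arg s|\le3\pi/4$. Hence the order is $\alpha=(\nu+3)/2$.

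Up to rapidly decreasing terms, the product of the $j$-th normalized sine coefficients of $b$ and $c$ is

$$\frac{2\Gamma(\nu+1)}{\pi j^{\nu+2}}\,(\cos j\xi_1-\cos j\xi_0)\cos\Big(j\xi_0+\frac{\pi\nu}2\Big).$$

The trigonometric factor is $-\frac12\cos(\pi\nu/2)$ plus terms with frequencies $\xi_0\pm\xi_1$ and $2\xi_0$, all in $(0,2\pi)$. For $\nu<1$, summation by parts yields (16) with

$$a_1=\frac{\Gamma(\nu+1)\cos(\pi\nu/2)}{\pi(\nu+1)}>0.$$

So if $-1/2<\nu<1$ and $\theta$ is analytic, every normal extremal has locally finitely many arcs in $(0,1)$. If moreover $\nu\le0$, its multiplier has no atoms there. If instead $\nu>1$ is not an odd integer, Theorem 3.3 provides an analytic $\theta$ for which the minimizer chatters.

*Example 4.2 (A heat equation in any dimension):* Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $\mathbb A$ be its Dirichlet Laplacian. Take concentric balls $D_1\Subset D_2\Subset\Omega$ of radii $R_1<R_2$, and set $b=\mathbf 1_{D_1}$ and $c=\mathbf 1_{D_2\setminus D_1}$. Thus we heat a ball and bound the mean temperature of the surrounding shell. We verify (16) with $\alpha=3/2$.

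For $f\in\{b,c,b+c\}$ let $F(v)=\|E([0,v^2])f\|^2$, and let $F^0$ be the corresponding function for the Laplacian of $\mathbb R^d$. Extend both as odd functions. The Fourier transform of the indicator of a ball is a Bessel function, and its asymptotics give $(F^0)'(v)=O(v^{-2})$.

The Fourier transform of $dF$ is $2\langle f,\cos(\tau\sqrt{-\mathbb A})f\rangle$. By finite propagation speed, it agrees with that of $dF^0$ for small $|\tau|$. Choose an even positive Schwartz function $\varrho$ of integral $1$ whose Fourier transform is supported in this range. Then $\varrho*F=\varrho*F^0$.

In particular $\varrho*dF=O(v^{-2})$. As $dF\ge0$, this implies $F(v+1)-F(v)=O(v^{-2})$, and hence $F-\varrho*F=O(v^{-2})$. The same estimate holds for $F^0$, so $F=F^0+O(v^{-2})$.

By polarization, $\mu(v^2)$ equals, up to $O(v^{-2})$, the whole-space quantity

$$|\mathbb S^{d-1}|\int_v^\infty R_1^{d/2}J_{d/2}(R_1y)\Big(R_2^{d/2}J_{d/2}(R_2y)-R_1^{d/2}J_{d/2}(R_1y)\Big)\frac{dy}y=-\frac{|\partial D_1|}{\pi v}+O(v^{-2}).$$

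This is (16). For analytic $\theta$, every normal extremal therefore has locally finitely many arcs in $(0,1)$, and its multiplier is a locally integrable function there. At each junction the mass of the multiplier grows like $r^{m-1/2}$, with $m$ odd.

## V. APPENDIX

We prove here the two technical results used in Section III.

*Proposition 5.1:* Assume (H) and $1<\alpha<2$. Let (7) hold, with time translated so that $0$ is an interior time and a non-isolated zero of $z$. If $\int|s|^{\beta-\ell}d\psi(s)<\infty$ for an integer $\ell\ge3$, then

$$z_j:=h^{(j)}(0)+\int\mathcal K^{(j)}(-s)\,d\psi(s)=0,\qquad 0\le j\le\ell.$$

*Proof:* By (8), $|\mathcal K^{(j)}(s)|\le C_j|s|^{\beta-j}$ for $j\ge3$ and $0<|s|\le2$. In particular, the integrals defining $z_j$ converge. Put

$$R_\ell(t,s)=\mathcal K(t-s)-\sum_{j\le\ell}\mathcal K^{(j)}(-s)\frac{t^j}{j!}.$$

For $|s|>2|t|$, Taylor's formula gives $|R_\ell|\le C|t|^{\ell+1}|s|^{\beta-\ell-1}$.

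Let $0<|s|\le2|t|$. Since $\mathcal K'$ is locally absolutely continuous,

$$R_2(t,s)=\int_0^t(t-v)\big(\mathcal K''(v-s)-\mathcal K''(s)\big)dv.$$

The difference in parentheses is at most $C|s|^{\beta-2}e(|v-s|/|s|)$ in absolute value, where $e(y)=|\int_1^y\eta^{\beta-3}d\eta|$. The function $e$ is integrable near $0$, and $e(y)\le y$ for $y\ge1$. Hence $|R_2|\le C|t|^3|s|^{\beta-3}$. Adding the terms with $3\le j\le\ell$, we obtain $|R_\ell|\le C|t|^\ell|s|^{\beta-\ell}$.

In both cases

$$|R_\ell(t,s)|\le C|t|^\ell|s|^{\beta-\ell}\min\{1,|t/s|\}.$$

By dominated convergence, $z(t)=\sum_{j\le\ell}z_jt^j/j!+o(|t|^\ell)$. The zeros of $z$ accumulate at $0$, so every $z_j$ vanishes. ■

*Proposition 5.2:* Assume (5) with $\alpha>1$, and let $\rho>0$. For small $\varepsilon>0$ there are an even function $z\ge0$ and a positive measure $\psi$ on $\mathbb R$, carried by $\{z=0\}$, such that

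$$z=\mathcal K_1*(\psi+\varepsilon\delta_0)-\Phi_1(0),\qquad z(0)>0,\qquad z(t)=0\ \text{ for }|t|\ge\rho.$$

On $\{|t|>2\rho\}$, the measure $\psi$ has a density with values in $[1/2,3/2]$.

*Proof:* The norm $\|f\|_L=\langle Lf,f\rangle^{1/2}$ is equivalent to that of $H^\alpha(\mathbb R)$. Let $z$ minimize

$$\frac12\|z\|_L^2+\int z\,dt-\varepsilon z(0)$$

over the nonnegative functions in $H^\alpha(\mathbb R)$. The minimizer is unique, hence even. A small multiple of a narrow bump gives a negative value, so $z\ne0$.

Additive variations show that $\psi:=Lz+1-\varepsilon\delta_0$ is a positive measure vanishing on $\{z>0\}$. Multiplicative variations give

$$\langle Lz,\eta z\rangle+\int\eta z\,dt=\varepsilon\eta(0)z(0) \tag{17}$$

for every smooth $\eta$ that is bounded together with its derivatives. Taking $\eta=1$, we find $z(0)>0$ and

$$e_0:=\|z\|_L^2+\int z\,dt\le C\varepsilon^2.$$

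Put $\rho_j=\rho(1-2^{-j})$ and $\chi_0=1$. For $k\ge1$, choose a smooth $0\le\chi_k\le1$ that vanishes for $|t|\le\rho_{2k}$ and equals $1$ for $|t|\ge\rho_{2k+1}$, with $|\chi_k^{(j)}|\le C_j4^{jk}$. Set

$$e_k=\|\chi_kz\|_L^2+\int\chi_k^2z\,dt.$$

From now on constants may depend on $\rho$, but not on $k$ or $\varepsilon$.

We use (17) with $\eta=\chi_k^2$, and split $z=f+f_1$ with $f=\chi_{k-1}^2z$. The commutator $[\chi_k,L]$ maps $H^{\alpha-1}$ to $H^{-\alpha}$ with norm at most $C^k$. Therefore

$$\langle Lf,\chi_k^2z\rangle\ge\tfrac12\|\chi_kz\|_L^2-C^k\|f\|_{H^{\alpha-1}}^2.$$

We have $\|f\|_{H^\alpha}^2\le C^ke_{k-1}$ and $\|f\|_{H^{-1}}\le C\|f\|_{L^1}\le Ce_{k-1}$. By interpolation,

$$\|f\|_{H^{\alpha-1}}^2\le C^ke_{k-1}^{1+\delta},\qquad \delta=\frac1{\alpha+1}.$$

Next, $f_1=\sum_{j=1}^{k-1}(\chi_{j-1}^2-\chi_j^2)z$. The $j$-th term has $L^1$ norm at most $e_{j-1}$, and its support lies at distance at least $\rho4^{-j-1}$ from that of $\chi_k$. The bound on the kernel of $L$ gives

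$$|Lf_1|\le\sum_{j=1}^{k-1}C^je_{j-1}\qquad\text{on }\operatorname{supp}\chi_k.$$

As long as this sum is at most $1/2$, identity (17) yields $e_k\le C^ke_{k-1}^{1+\delta}$.

Fix $M$ with $M\ge2C$ and $M^\delta\ge C$. If $e_0$ is small enough, induction gives $e_k\le e_0M^{-k}$ for all $k$, and the sum stays below $1/2$. Hence $e_k\to0$, and $z=0$ for $|t|\ge\rho$.

For $|t|>2\rho$ we now have $|Lz(t)|\le C\int z\,dt\le1/2$ when $\varepsilon$ is small. This is the bound on the density. Convolving $Lz=\psi+\varepsilon\delta_0-1$ with $\mathcal K_1$ gives the formula for $z$. ■
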